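\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\F{\mathbb{F}}
\def\bH{\mathbf{H}}
\def\one{\mathbf{1}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\tE{\tilde{E}}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}

\title{Covering and Packing Lemmas for\\ Interleaved Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covering and packing lemmas are proved for an arbitrary random vector $X\in\F_2^n$ with side information $Y$, a polar code designed for the binary symmetric channel BSC$(p)$, and a uniformly random interleaver $\Pi$. They rest on an entropy inequality. If $A$ is any vector independent of $X$, and $X$ has min-entropy at least $nh(p)$, then adding $\Pi X$ to $A$ produces as much entropy as adding Bernoulli$(p)$ noise, even when $\Pi$ is known. This holds up to $o(n)$, for R\'enyi orders that decrease slowly to one. The inequality gives a binary entropy-power inequality for arbitrary independent vectors, one of them interleaved. It also shows that the interleaved syndromes of any linear codes achieving the BSC capacity have the joint information densities of random bin indices, up to $o(n)$. For polar codes, vanishing errors are obtained. If $-\log p_{X|Y}(X|Y)\ge n(h(p)+\epsilon)$ with high probability, then the high-entropy polar bits of $\Pi X$, except the first, are asymptotically uniform and independent of $(Y,\Pi)$. If $-\log p_{X|Y}(X|Y)\le n(h(p)-\epsilon)$ with high probability, then the frozen bits and the last bit determine $X$ with vanishing block error under optimal decoding. No claim is made about decoding complexity.
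\end{abstract}

\section{Introduction}

Most achievability proofs in network information theory reduce to a few covering and packing properties of random codes \cite{EGK}, or to their counterparts for random binning \cite{YAG}. These properties are easy to combine because a single ensemble has them for every source. In particular, the source may be conditioned on the outputs of other encoders, which destroys any product structure it had.

Ar{\i}kan \cite{Packing} asked for lemmas of this kind for polar codes, so that existing proofs could be carried over. He proved a packing lemma for random subcodes of a coset of a polar code on the memoryless channel for which the code is designed. Covering, and the passage from random subcodes to polar codes themselves, were left open.

We give both lemmas for the cosets of randomly interleaved polar codes. The code is designed for a binary symmetric channel (BSC), while the source need not be memoryless, stationary, or ergodic. There are three main results.
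\begin{itemize}
\item Among interleaved vectors of a given min-entropy, none adds substantially less entropy to an independent vector than Bernoulli noise does (Theorem~\ref{Thm:Main}).
\item All linear codes that achieve the BSC capacity behave, after interleaving, like random binning up to $o(n)$ bits (Theorem~\ref{Thm:Good}).
\item Interleaved polar codes have the covering property in total variation and the packing property in block error (Theorem~\ref{Thm:Polar}). The two properties use frozen sets that differ in $o(n)$ indices.
\end{itemize}
As in \cite{Packing}, the encoders and decoders are of unrestricted complexity.

Polar schemes for lossy compression \cite{KU}, soft covering \cite{CBK}, and random binning \cite{CB} are known for memoryless sources, and polarization extends to certain mixing processes \cite{ST}. These works match the frozen set to the source. Ghaddar {\sl et al.} \cite{Lego} build codes for memoryless networks from codes for symmetric channels. It is also known that polar codes designed for a BSC are good, under optimal decoding, on all symmetric binary-input memoryless channels of the same capacity \cite{Sasoglu}. Pfister {\sl et al.} \cite{FSC} show that scrambled Reed--Muller (RM) codes achieve the symmetric capacity of indecomposable finite-state channels. Abdelhadi {\sl et al.} \cite{QMAC} show that two RM codes can miss part of a multiple-access region, and they mention permuting one code as a possible remedy. Cheraghchi \cite{Cher} constructs capacity-achieving ensembles from linear extractors and condensers; Theorem~\ref{Thm:Good} goes in the opposite direction.

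Sect.~\ref{Sect:Standard} isolates the properties of random binning that we need. Sect.~\ref{Sect:Interleaving} proves the entropy inequality and applies it to general parity-check matrices. Sect.~\ref{Sect:Polar} treats polar matrices, and Sect.~\ref{Sect:Summary} lists what remains open.

\section{Standard random-binning method}\label{Sect:Standard}

Logarithms are to base 2, $h$ is the binary entropy function, $H_\infty$ is min-entropy, and $|x|$ is Hamming weight. For $0\le p\le 1/2$, $Z_p$ denotes an i.i.d.\ Bernoulli$(p)$ vector of length $n$, independent of everything else.

A {\sl source} is a pair $(X,Y)$ for each $n$, with $X\in\F_2^n$ and $Y$ discrete. Larger alphabets are included by writing symbols in binary. We put $\imath(X|Y)=-\log p_{X|Y}(X|Y)$. We write $U\simeq V$ if $(U-V)/n\to0$ in probability, and ``whp'' means with probability tending to one. By Markov's inequality, every distribution $q$ satisfies
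\begin{equation}\label{Eq:Markov}
P\{-\log q(X)<\imath(X)-u\}\le 2^{-u}.
\end{equation}

A {\sl binning scheme} is a random map $\Phi:\F_2^n\to\F_2^r$ independent of the source. The bin index is $S=\Phi(X)$. The map is known to all parties, and self-informations involving $S$ are conditional on it. We consider three properties, each required for every source and every fixed $\epsilon>0$.
\begin{itemize}
\item[(D)] {\sl Density.} $\imath(S|Y)\simeq\min\{r,\imath(X|Y)\}$.
\item[(C)] {\sl Covering.} If $\imath(X|Y)\ge r+\epsilon n$ whp, then $S$ is uniform and independent of $(Y,\Phi)$, up to $o(1)$ in total variation.
\item[(P)] {\sl Packing.} If $\imath(X|Y)\le r-\epsilon n$ whp, then $X$ can be recovered whp from $(S,Y,\Phi)$.
\end{itemize}
Since the source may be chosen separately for each $n$, the convergence in (D) is uniform over sources. A uniformly random linear map has all three properties, by the Slepian--Wolf argument \cite{EGK} and the leftover hash lemma \cite{ILL}. For that map, any margin tending to infinity can replace $\epsilon n$.

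Proofs by random binning use multi-terminal forms of (C) and (P) \cite{YAG}. These follow formally from the three properties.

\begin{lemma}\label{Lemma:Multi}
Fix $K$. Let $\Phi_1,\dots,\Phi_K$ be independent schemes with property (D), and let $(X_1,\dots,X_K,Y)$ be independent of them. Put $S_k=\Phi_k(X_k)$ and $r_\cT=\sum_{k\in\cT}r_k$. Then
\begin{equation}\label{Eq:Multi}
\imath(S_1,\dots,S_K|Y)\simeq\min_{\cT\subseteq[1:K]}\{\imath(X_\cT|Y)+r_{\cT^c}\}.
\end{equation}
(a) Suppose $\Phi_1$ has (C) and $\imath(X_\cT|Y)\ge r_\cT+\epsilon n$ whp for all $\cT\ni1$. Then $S_1$ is asymptotically uniform and independent of $(S_2,\dots,S_K,Y)$ and the maps.

\noindent (b) Suppose $\Phi_1$ has (P) and $\imath(X_\cT|X_{\cT^c},Y)\le r_\cT-\epsilon n$ whp for all $\cT\ni1$. Then $X_1$ can be recovered whp from $(S_1,\dots,S_K,Y)$ and the maps.
\end{lemma}

\begin{proof}
Put $S'=(S_2,\dots,S_K)$, and regard $(S',Y,\Phi_2,\dots,\Phi_K)$ as side information for $X_1$. By (D),
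\begin{multline*}
\imath(S_1,S'|Y)\simeq\min\{r_1+\imath(S'|Y),\\
\imath(X_1|Y)+\imath(S'|X_1,Y)\},
\end{multline*}
which gives \eqref{Eq:Multi} by induction. Next, write
$$
\imath(X_1|S',Y)=\imath(X_1|Y)+\imath(S'|X_1,Y)-\imath(S'|Y).
$$
For (a), apply \eqref{Eq:Multi} to the second term and use $\imath(S'|Y)\le r_{[2:K]}+o(n)$. This gives $\imath(X_1|S',Y)\ge r_1+\epsilon n-o(n)$ whp. For (b), bound the sum of the first two terms by $\imath(X_{[1:K]}|Y)$ and apply \eqref{Eq:Multi} to the third. This gives $\imath(X_1|S',Y)\le r_1-\epsilon n+o(n)$ whp.
\end{proof}

\section{Random binning by interleaving}\label{Sect:Interleaving}

From now on, $\Pi$ is a uniformly random permutation of $[1:n]$, independent of the vectors under consideration. The vector $\Pi x$ has $x_i$ in position $\Pi(i)$. We begin with an inequality that involves no linear structure.

\subsection{An entropy inequality}

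\begin{theorem}\label{Thm:Main}
Let $A,X\in\F_2^n$ be independent, with $H_\infty(X)\ge nh(p)$. For $0<\lambda\le1$,
\begin{multline}\label{Eq:Main}
\log E\,2^{-\lambda\,\imath(A+\Pi X|\Pi)}\\
\le\log E\,2^{-\lambda\,\imath(A+Z_p)}+O(\lambda^2n+n^{7/8}),
\end{multline}
where the implied constant is absolute.
\end{theorem}

After division by $-\lambda$, this compares R\'enyi entropies of order $1+\lambda$. The error is then $O(n^{15/16})$ for $\lambda=n^{-1/16}$.

To pass from min-entropy to Shannon entropy, we condition $X$ on $\min\{\lfloor\imath(X)\rfloor,2n\}$ and call the resulting laws {\sl slices}. The last slice has probability at most $2^{-n}$. In each of the others, the non-zero probabilities are within a factor 2 of each other. Hence the average min-entropy of the slices is at least $H(X)-O(\log n)$.

Write $a*p=a(1-p)+p(1-a)$. Mrs.~Gerber's lemma \cite{WZ} states that $h(a*p)$ is a convex function of $h(a)$, for $a\in[0,1/2]$. Its slopes lie in $[0,1]$.

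\begin{corollary}\label{Cor:EPI}
If $A,X\in\F_2^n$ are independent, with $H(A)=nh(a)$ and $H(X)=nh(p)$, then
$$
H(A+\Pi X|\Pi)\ge nh(a*p)-O(n^{15/16}).
$$
\end{corollary}

\begin{proof}
Suppose first that $nh(a)$ and $nh(p)$ are the min-entropies. Apply \eqref{Eq:Main} to $(A,X)$ and then to $(Z_p,A)$, noting that the law of $Z_p$ is permutation invariant. The left side of \eqref{Eq:Main} is then at most $-\lambda nh(a*p)+O(\lambda^2n+n^{7/8})$. Jensen's inequality with $\lambda=n^{-1/16}$ gives the claim. In general, apply this to each pair of slices and average, using Mrs.~Gerber's lemma in each argument.
\end{proof}

Shamai and Wyner \cite{SW} proved this bound for the entropy rates of stationary processes. Bernoulli vectors show that the main term is sharp. For general vectors the bound fails without $\Pi$, as one sees by taking $A$ and $X$ uniform on the same subspace.

\subsection{Proof of the inequality}

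We interpolate between observing sums $A_a+X_i$ and observing $A$ and $X$ separately through noise. The plan is related to adaptive interpolation \cite{BM} and to Reeves's proposed formulas for systems coupled by random rotations \cite{Reeves}. The idea of obtaining concentration from the second-order conditions at an extremum is taken from Mourrat \cite{Mourrat}. We apply it to an exponential moment, so no concentration assumption on $A$ or $X$ is needed.

{\sl Step 1: The observations.} We may assume that $n$ is large. Put $\theta=1-2p$, $J=\lceil n^{1/8}\rceil$, $M=J^5$, and $\rho_j=j/J$. An observation picks its {\sl position} uniformly among the unused coordinates. It reports that position and one bit, which is
\begin{itemize}
\item $A_a+X_i$, for kind $*$, using one coordinate of each vector;
\item $A_a$ sent through BSC$(p)$, for kind $0$;
\item $X_i$ sent through BSC$((1-\rho_j)/2)$, for kind $j\in[1:J]$.
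\end{itemize}
Let $k=(k_*,k_0,\dots,k_J)$ count the observations of each kind; their order is immaterial. The numbers of unused coordinates of $A$ and $X$ are
$$
u=n-k_*-k_0,\qquad v=n-k_*-(k_1+\dots+k_J).
$$
Let $L$ be the density of the reported bits, given the positions, with respect to the uniform distribution. Define $\Psi(k)=E[L^\lambda]$. With $e_j$ denoting a unit vector, \eqref{Eq:Main} reads
\begin{equation}\label{Eq:Goal}
\log\Psi(ne_*)\le\log\Psi(ne_0)+O(\lambda^2n+n^{7/8}).
\end{equation}
Both logarithms lie in $[0,\lambda n]$, so we may assume $\lambda\ge1/J$.

We identify bits with signs $\pm1$ and define
$$
\varphi(b)=\tfrac12\left[(1+b)^{1+\lambda}+(1-b)^{1+\lambda}\right],\qquad |b|\le1.
$$
This function is increasing in $|b|$, is 2-Lipschitz, and takes values in $[1,2]$. Given the observations made so far, let $b_\omega$ be the posterior mean of the sign that a further observation of kind $j$ would report at position $\omega$. Put $g_j=\avg_\omega\varphi(b_\omega)$. A reported sign $z$ multiplies $L$ by $1+b_\omega z$. Hence
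\begin{equation}\label{Eq:First}
\Psi(k+e_j)/\Psi(k)=\tE g_j\in[1,2],
\end{equation}
where $\tE[\,\cdot\,]=E[L^\lambda\,\cdot\,]/\Psi(k)$.

{\sl Step 2: Second differences.} Assign independent channel noises to the available positions. Let $c_{\omega\omega'}$ be the posterior covariance of the signs of kind $j$ at $\omega$ and $\omega'$, and let $\kappa_j$ be the average of $c_{\omega\omega'}^2$ over all pairs. We claim that, for every kind $j$ and whenever $u,v\ge M$,
\begin{equation}\label{Eq:Second}
\frac{\Psi(k+2e_j)}{\Psi(k)}\ge\tE\Big[g_j^2+\frac\lambda8\kappa_j\Big]-O(1/M).
\end{equation}
Two reported signs $z,z'$ multiply $L$ by $y=x+c_{\omega\omega'}zz'$, where $x=(1+b_\omega z)(1+b_{\omega'}z')$. Since $x,y\in[0,4]$, Taylor's theorem gives
$$
y^{1+\lambda}\ge x^{1+\lambda}+(1+\lambda)x^\lambda(y-x)+\tfrac\lambda8(y-x)^2.
$$
The average of the right side over uniform $z,z'$ is
$$
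\varphi(b_\omega)\varphi(b_{\omega'})+\frac{\varphi'(b_\omega)c_{\omega\omega'}\varphi'(b_{\omega'})}{1+\lambda}+\frac\lambda8c_{\omega\omega'}^2.
$$
Average this over independent $\omega,\omega'$. The middle term contributes a non-negative amount, because a covariance matrix is positive semidefinite. All terms are bounded, and two independent positions share a coordinate with probability at most $2/M$. This proves \eqref{Eq:Second}.

Applying \eqref{Eq:Second} at $k-e_j$ and using \eqref{Eq:First}, we also obtain, when $k_j\ge1$ and $u,v\ge M$,
\begin{equation}\label{Eq:Convex}
\tE g_j\ge\Psi(k)/\Psi(k-e_j)-O(1/M).
\end{equation}

{\sl Step 3: A maximum principle.} Let $\eta=C/J$ for a large absolute constant $C$. Among all counts with $u,v\ge0$, choose $k$ to maximize $\Gamma(k)\Psi(k)$, where
$$
\Gamma(k)=(uv\,k_1\cdots k_J)^M(1+\eta)^{-k_*}\prod_{j=1}^J\varphi(\theta\rho_j)^{-k_j}.
$$
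The maximum is positive, so $u,v,k_1,\dots,k_J\ge1$. We will show that $k_*=0$.

Suppose $k_*\ge1$. Comparison with $k-e_*$ gives
\begin{equation}\label{Eq:Back}
(1+\eta)\Big(1+\frac1u\Big)^M\Big(1+\frac1v\Big)^M\le\frac{\Psi(k)}{\Psi(k-e_*)}\le2,
\end{equation}
so $u,v\ge M$. For $j\in[1:J]$, comparison with $k+e_j$ gives $(1+1/k_j)^M\le2(1-1/v)^{-M}\le8$, so $k_j\ge M/7$. Therefore the numbers
$$
\Lambda_0=e^{M/u},\quad\Lambda=e^{M/v},\quad\Lambda_j=\Lambda e^{-M/k_j}\varphi(\theta\rho_j)
$$
are bounded by absolute constants. Comparison with $k+e_0$, and \eqref{Eq:Back} combined with \eqref{Eq:Convex}, give respectively
\begin{align}
\tE g_0&\le\Lambda_0+O(1/M),\label{Eq:g0}\\
\tE g_*&\ge(1+\eta)\Lambda_0\Lambda-O(1/M).\label{Eq:gstar}
\end{align}
For $j\in[1:J]$, comparison with $k-e_j$ and \eqref{Eq:Convex} give $\tE g_j\ge\Lambda_j-O(1/M)$. Comparison with $k+2e_j$ bounds the left side of \eqref{Eq:Second} by $\Lambda_j^2+O(1/M)$. Together these yield
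\begin{equation}\label{Eq:Conc}
\tE(g_j-\Lambda_j)^2+\tfrac\lambda8\,\tE\kappa_j=O(1/M),\qquad j\in[1:J].
\end{equation}
In particular, $\xi=\max_{j\in[1:J]}|g_j-\Lambda_j|$ satisfies $\tE\xi=O(\sqrt{J/M})$.

Let $\alpha_a$ and $\mu_i$ be the posterior means of the unused signs of $A$ and $X$, and let $\gamma_{ai}$ be their covariance. Take two independent posterior samples and center their signs. Let $R_A$ and $R_X$ be the averages of the products of the two centered samples over the unused coordinates of $A$ and $X$. Then $\avg\gamma_{ai}^2$ is the posterior mean of $R_AR_X$. The posterior mean of $R_A^2$ is an average of squared covariances, so it is at most 1, and that of $R_X^2$ is $\kappa_J$. By the Cauchy--Schwarz inequality and \eqref{Eq:Conc},
$$
\tE\avg|\gamma_{ai}|\le(\tE\kappa_J)^{1/4}=O((\lambda M)^{-1/4})=O(1/J).
$$
For each $a$, choose the least $j\in[1:J]$ with $\rho_j\ge|\alpha_a|$. Then
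$$
\avg_i\varphi(\alpha_a\mu_i)\le g_j\le\Lambda\big(\varphi(\theta\alpha_a)+2/J\big)+\xi.
$$
We have $g_*=\avg_{a,i}\varphi(\alpha_a\mu_i+\gamma_{ai})$ and $g_0=\avg_a\varphi(\theta\alpha_a)$. Hence, by \eqref{Eq:g0},
$$
\tE g_*\le\Lambda\tE g_0+O(1/J)\le\Lambda\Lambda_0+O(1/J).
$$
The implied constants do not depend on $C$, and $\Lambda\Lambda_0\ge1$. For large $C$ this contradicts \eqref{Eq:gstar}. Thus $k_*=0$.

{\sl Step 4: The value at the maximum.} Since $k_*=0$ and $A,X$ are independent, we have $\Psi(k)\le\Psi(ne_0)\Psi(k')$, where $k'=(0,0,k_1,\dots,k_J)$. We claim that
\begin{equation}\label{Eq:Boundary}
\log\Psi(k')\le\sum_{j=1}^Jk_j\log\varphi(\theta\rho_j)+O(\lambda^2n+J\log n).
\end{equation}
Consider a channel whose state is known at the output. With probability $k_j/n$ it is BSC$((1-\rho_j)/2)$, and with the remaining probability it is BSC$(1/2)$. Let $V$ be the operator that maps input densities to output densities, relative to the uniform input and its output law. In $n$ independent uses, the state counts equal their means with probability at least $(n+1)^{-J-1}$. Thus, with $f=2^np_X$,
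\begin{equation}\label{Eq:Types}
\Psi(k')\le(n+1)^{J+1}\|V^{\otimes n}f\|_{1+\lambda}^{1+\lambda}.
\end{equation}

Put $d(b)=1-h((1-b)/2)$ and $\bar d(b)=\sum_{j=1}^J(k_j/n)d(\rho_jb)$. By Mrs.~Gerber's lemma, there is a $\sigma\in[0,1]$ such that
$$
\bar d(b)-\sigma d(b)\le\bar d(\theta)-\sigma d(\theta)\quad\text{for all }b.
$$
For a one-bit density $g(x)=1+bx$, Taylor expansion in $\lambda$ gives
\begin{align*}
\log\|Vg\|_{1+\lambda}&=\lambda\bar d(b)+O(\lambda^2),\\
\log\|g\|_{1+\sigma\lambda}&=\sigma\lambda d(b)+O(\lambda^2).
\end{align*}
The errors are uniform because $0\le g,Vg\le2$. Since $V$ is positive, the logarithm of its norm from $L^{1+\sigma\lambda}$ to $L^{1+\lambda}$ is at most $\lambda(\bar d(\theta)-\sigma d(\theta))+O(\lambda^2)$. As $\sigma\le1$, this norm is multiplicative under tensor products, by Minkowski's inequality.

The hypothesis on $X$ says $\|f\|_\infty\le2^{nd(\theta)}$, so $\log\|f\|_{1+\sigma\lambda}\le\sigma\lambda nd(\theta)$. Therefore
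$$
\log\|V^{\otimes n}f\|_{1+\lambda}\le\lambda n\bar d(\theta)+O(\lambda^2n).
$$
Now \eqref{Eq:Boundary} follows from \eqref{Eq:Types} and from $\log\varphi(b)\ge\lambda d(b)$, which is Jensen's inequality.

By \eqref{Eq:Boundary}, the maximum of $\log(\Gamma\Psi)$ is at most $\log\Psi(ne_0)+O(\lambda^2n+MJ\log n)$. On the other hand, at $k^\circ=(n-J-1,0,1,\dots,1)$ we have $\Gamma(k^\circ)\ge(1+\eta)^{-n}2^{-J}$, and \eqref{Eq:First} gives $\Psi(k^\circ)\ge2^{-J-1}\Psi(ne_*)$. Since $\eta n+MJ\log n=O(n^{7/8})$, this proves \eqref{Eq:Goal}. \hfill$\square$

\subsection{Parity-check constraints}

Let $\bH\in\F_2^{r\times n}$ have full row rank and kernel $\cK$. The {\sl interleaved scheme} of $\bH$ is $S=(\Pi X)\bH^T$. Define
\begin{align*}
Q(p)&=nh(p)-H(Z_p\bH^T),\\
\Delta(p)&=r-H(Z_p\bH^T).
\end{align*}
Here $Q(p)$ is the equivocation of a uniform codeword of $\cK$ on BSC$(p)$, so it is non-decreasing in $p$. The quantity $\Delta(p)$ is the leakage $I(S;Y^n)$ of \cite{Packing} for BSC$(p)$ with uniform input, and it is non-increasing in $p$.

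\begin{lemma}\label{Lemma:Syndrome}
For $n$ above an absolute constant, every $\bH$, and every $X$ with $H_\infty(X)\ge nh(p)$,
\begin{equation}\label{Eq:Tail}
P\{\imath(S|\Pi)<H(Z_p\bH^T)-n^{0.94}\}\le2^{-n^{7/8}}.
\end{equation}
If instead $X$ takes at most $2^{nh(p)}$ values, then
\begin{equation}\label{Eq:Equiv}
H(X|S,\Pi)\le Q(p)+O(n^{0.94}).
\end{equation}
\end{lemma}

\begin{proof}
For $p<1/n$, the event in \eqref{Eq:Tail} is empty. Otherwise, apply Theorem~\ref{Thm:Main} with $A$ uniform on $\cK$ and $\lambda=n^{-1/16}$. Each self-information in \eqref{Eq:Main} equals $\log|\cK|$ plus that of the corresponding syndrome. As in \cite[Lemma~2]{Packing}, flipping one bit of $Z_p$ changes $\imath(Z_p\bH^T)$ by at most $\log((1-p)/p)\le\log n$. The bounded differences estimate for exponential moments \cite{McD} therefore gives
$$
\log E\,2^{-\lambda\,\imath(S|\Pi)}\le-\lambda H(Z_p\bH^T)+O(n^{7/8}\log^2n).
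$$
Markov's inequality yields \eqref{Eq:Tail}.

For the second claim, each slice of $X$ has min-entropy $nh(p')$ for some $p'\le p$. By \eqref{Eq:Tail}, its syndrome has entropy at least $nh(p')-Q(p)-O(n^{0.94})$ given $\Pi$. Averaging gives $H(S|\Pi)\ge H(X)-Q(p)-O(n^{0.94})$.
\end{proof}

Call a sequence of matrices {\sl good} if $Q(p)+\Delta(p)=o(n)$ for some fixed $p\in(0,1/2)$. In that case $r=nh(p)+o(n)$. By Fano's inequality, any linear codes whose rates tend to $1-h(p)$, and whose error probabilities vanish on BSC$(p')$ for all $p'<p$, have good parity-check matrices.

\begin{theorem}\label{Thm:Good}
The interleaved scheme of every good sequence has property (D). Hence \eqref{Eq:Multi} holds for any fixed number of good sequences with independent interleavers.
\end{theorem}

\begin{proof}
The estimates below are uniform over sources, so we condition on $Y$ and omit it. We always have $\imath(S|\Pi)\le\imath(X)$. By \eqref{Eq:Markov}, $\imath(S|\Pi)\le r+\log n$ whp.

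For the lower bound, fix $\delta>0$ and let $m\le nh(p)$ be a positive multiple of $\delta n$. We may ignore the event $\{\imath(X)\ge m\}$ if its probability is below $1/n$. Otherwise, conditioning on it gives a source of min-entropy at least $m-\log n$. By \eqref{Eq:Tail}, the syndrome of this source has self-information at least $m-\log n-Q(p)-n^{0.94}$ whp. Apply \eqref{Eq:Markov} under the conditional law, with $q$ the original law of $S$ given $\Pi$. It follows that $\imath(S|\Pi)\ge m-o(n)$ whp on this event. There are at most $1/\delta$ values of $m$, and $\delta$ is arbitrary.
\end{proof}

When $r/n\to h(p)$, goodness is also necessary for (D), as the source $X=Z_p$ shows. Thus one Bernoulli source decides the matter for all sources. The theorem also evaluates the rate penalty of \cite{Packing}, after interleaving, for any input law and any channel:
$$
\imath(S)-\imath(S|Y)\simeq\min\{r,\imath(X)\}-\min\{r,\imath(X|Y)\}.
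$$

\begin{corollary}\label{Cor:Perturb}
For every good sequence there is a linear scheme $\Phi:\F_2^n\to\F_2^r$ with (D), (C), and (P), such that whp $\ker\Phi$ and $\Pi^{-1}\cK$ share a subspace of codimension $o(n)$ in each.
\end{corollary}

\begin{proof}
By uniformity, choose $m=o(n)$ tending to infinity such that the error in (D) is at most $m/4$ whp for all sources. Let $G_1$ and $G_2$ be independent uniformly random matrices of sizes $n\times m$ and $(r+m)\times r$. Put $S^+=(S,XG_1)$ and $\Phi(X)=S^+G_2$. Whp $G_2$ has rank $r$, and then each of $S$ and $\Phi(X)$ leaves at most $2^m$ values for $S^+$. This gives (D) and the claim about kernels.

Under the hypothesis of (P), we have $\imath(X|S,Y)\le m/4$ and $\imath(S^+|Y)\le r-\epsilon n$ whp. By (P) for random linear maps, one recovers first $S^+$ and then $X$.

Under the hypothesis of (C), we have $\imath(S|Y)\ge r-m/4$ and $\imath(X|S,Y)\ge\epsilon n/2$ whp. By (C) for $G_1$, $\imath(S^+|Y)\ge r+m/2$ whp. Then (C) for $G_2$ applies.
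\end{proof}

\section{Polar parity-check matrices}\label{Sect:Polar}

We now show that polar codes have (C) and (P) without the random matrices of Corollary~\ref{Cor:Perturb}. Fix $p\in(0,1/2)$. Let $n=2^\ell$, $G_\ell=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes\ell}$, and $U=Z_pG_\ell$. With $\beta=0.49$, define
\begin{align*}
\cF&=\{i:H(U_i|U^{i-1})>2^{-n^\beta}\},\\
\cH&=\{i:H(U_i|U^{i-1})>1-2^{-n^\beta}\}.
\end{align*}
These are the sets used in \cite{Packing}, specialized to the BSC. Both have size $nh(p)+o(n)$ \cite{Source,Honda}. For an index set $\cI$, let $\bH_\cI$ be the matrix with $x\bH_\cI^T=(xG_\ell)_\cI$.

\begin{theorem}\label{Thm:Polar}
The interleaved scheme of $\bH_{\cH\setminus\{1\}}$ has properties (D) and (C). The interleaved scheme of $\bH_{\cF\cup\{n\}}$ has properties (D) and (P).
\end{theorem}

The two exceptional indices cannot be avoided. The first column and the last row of $G_\ell$ equal the all-one word $\one$, which no interleaver changes. A source may have fixed parity, or it may be invariant under adding $\one$.

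The proof uses Lemma~\ref{Lemma:Syndrome} to dispose of words far from $0$ and $\one$, and a counting argument for the remaining words. A similar division is used in \cite{BitBlock} to pass from bit error to block error on memoryless channels.

\subsection{Words of low weight}

Put $\wt c=\min\{|c|,n-|c|\}$, which is subadditive, and $w_0=n^{0.975}$. Call a sequence of codes {\sl thin} if they are contained in RM codes of minimum distance $\Omega(n^{0.49})$. The next proof is the derivative argument of Kaufman, Lovett, and Porat \cite{KLP}.

\begin{lemma}\label{Lemma:Thin}
For thin codes and fixed $z\in(0,1)$, the sum of $z^{\wt c}$ over the codewords with $0<\wt c\le2w_0$ is $o(1/n)$.
\end{lemma}

\begin{proof}
Let the RM code have distance $2^b$, so that its words are the polynomials of degree at most $\ell-b$ on $\F_2^\ell$. It is closed under adding $\one$. It therefore suffices to show that it has $2^{o(w)}$ words of weight $w$, uniformly for $2^b\le w\le2w_0$.

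Let $c$ be such a word, and put $j=\lceil\log w\rceil+2$. For a random subspace $V$ of dimension $\ell-j$, let $c_V(x)=\sum_{y\in V}c(x+y)$. This is a polynomial of degree at most $j-b$ on the $j$-dimensional quotient by $V$. For each $x$, it differs from $c(x)$ with probability at most $w2^{-j}\le1/4$. By Hoeffding's inequality and a union bound over $x$, the word $c$ is the pointwise majority of some $6\ell+1$ functions $c_V$.

Each of these is described by at most $\ell^2+\sum_{i\le j-b}\binom ji$ bits. Since $b-j/2\ge0.0025\,\ell-O(1)$, the binomial sum is at most $wn^{-\Omega(1)}$. Also $\ell^3=o(w)$. So the whole description has $o(w)$ bits.
\end{proof}

\subsection{Covering}

\begin{lemma}\label{Lemma:Cover}
Suppose that $\Delta(p)=O(n^{0.94})$ and that the row space of $\bH$ is thin and does not contain $\one$. If $\imath(X|Y)\ge n(h(p)+\epsilon)$ whp, then $S$ is uniform and independent of $(Y,\Pi)$, up to $o(1)$ in total variation.
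\end{lemma}

\begin{proof}
Condition on $Y=y$ and on the event in the hypothesis, discarding those $y$ for which this event has probability below $1/2$. It then suffices to prove a uniform $o(1)$ bound when there is no side information and $H_\infty(X)\ge n(h(p)+3\delta)$, where $\delta=\epsilon/4$.

{\sl Step 1: Revealing coordinates.} Following the pinning method \cite{Montanari}, let $i_1,i_2,\dots$ be i.i.d.\ uniform indices, independent of $(X,\Pi)$, and put $R_t=(i_s,X_{i_s})_{s\le t}$. Call $R_t$ {\sl regular} if the law of $X$ given $R_t$ has min-entropy at least $n(h(p)+\delta)$. For $t\le\delta n$, this fails with probability at most $2^{-\delta n}$. Hence \eqref{Eq:Tail} gives
$$
I(S;R_t|\Pi)\le r-H(S|\Pi,R_t)=O(n^{0.94}).
$$
By the chain rule in steps of two, there is a $t\le\delta n$ such that, for fresh independent uniform indices $i,j$,
\begin{equation}\label{Eq:Pin}
I(S;X_i,X_j|\Pi,R_t,i,j)=O(n^{-0.06}).
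\end{equation}
Let $P_\Pi$ be the law of $S$ given $(\Pi,R_t)$. By convexity, it suffices to show that $P_\Pi$ is close to uniform on average.

{\sl Step 2: Approximate shift invariance.} Let $\nu_{ab}$ be the probability of $(X_i,X_j)=(a,b)$ given $R_t$. Let $P_\Pi^{ab}$ be the law of $S$ when this event is also given. By \eqref{Eq:Pin} and Pinsker's inequality,
\begin{equation}\label{Eq:Pinsker}
E\sum_{a,b}\nu_{ab}\|P_\Pi^{ab}-P_\Pi\|_1=O(n^{-0.03}).
\end{equation}
The same bound holds for the permutation $\Pi'$ obtained by exchanging $\Pi(i)$ and $\Pi(j)$, since this exchange preserves the joint law.

Let $g$ be the sum of columns $\Pi(i)$ and $\Pi(j)$ of $\bH$. Then $P_{\Pi'}^{ab}$ is the shift of $P_\Pi^{ab}$ by $(a+b)g$. Using the terms with $a=b$ and with $a\ne b$ in turn, we find that
\begin{gather*}
E\big[(\nu_{00}+\nu_{11})\|P_{\Pi'}-P_\Pi\|_1\big],\\
E\big[(\nu_{01}+\nu_{10})\|P_{\Pi'}-P_\Pi(\cdot+g)\|_1\big]
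\end{gather*}
are both $O(n^{-0.03})$. With $d_{ij}=\min\{\nu_{00}+\nu_{11},\nu_{01}+\nu_{10}\}$, this gives
\begin{equation}\label{Eq:Shift}
E\big[d_{ij}\|P_\Pi-P_\Pi(\cdot+g)\|_1\big]=O(n^{-0.03}).
\end{equation}

{\sl Step 3: Fourier coefficients of high weight.} Fix a regular $R_t$. The numbers $d_{ij}$ satisfy the triangle inequality. For each $i$, the posterior entropy of $X$ is at most $1+\sum_jh(d_{ij})$, so $\sum_jd_{ij}\ge pn$ by concavity.

For a set $I$ with $|I|\le n/2$, put $D(I)=\sum_{i\in I,j\notin I}d_{ij}$. Averaging $d_{ii'}\le d_{ij}+d_{i'j}$ over $j\notin I$ gives $\sum_{i,i'\in I}d_{ii'}\le2D(I)$. Therefore
\begin{equation}\label{Eq:Cut}
D(I)\ge pn|I|/3.
\end{equation}

Put $f=(2^rP_\Pi)^{1/2}$. Norms of $f$ and related functions refer to the uniform measure on $\F_2^r$, so $\|f\|_2=1$. Index the character $s\mapsto(-1)^{\xi\cdot s}$ by the word $c=\xi\bH$ of the row space. By Parseval's identity and $(\sqrt x-\sqrt y)^2\le|x-y|$,
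$$
4\sum_{c:\,c_{\Pi(i)}\ne c_{\Pi(j)}}\hat f(c)^2\le\|P_\Pi-P_\Pi(\cdot+g)\|_1.
$$
Multiply by $d_{ij}$, average over $i,j$, and use \eqref{Eq:Shift} and \eqref{Eq:Cut}. The result is $E\sum_c\wt c\hat f(c)^2=O(n^{0.97})$. Let $f_0$ be the part of the Fourier expansion of $f$ with $\wt c\le w_0$. Then
\begin{equation}\label{Eq:High}
E\|f-f_0\|_2^2=O(n^{-0.005}).
\end{equation}

{\sl Step 4: Fourier coefficients of low weight.} The Fourier coefficient of $f^2$ at $c$ is $\chi(c)=E[(-1)^{c\cdot\Pi X}|\Pi,R_t]$. The word $\Pi^{-1}c$ is uniform among the words of weight $|c|$. Its law is at most $n+1$ times the i.i.d.\ Bernoulli$(|c|/n)$ law. Thus, for a regular $R_t$ and independent posterior samples $X,X'$,
\begin{align*}
E_\Pi\,\chi(c)^2&\le(n+1)\,E\,(1-2|c|/n)^{|X+X'|}\\
&\le(n+1)\big(e^{-2p\wt c}+2^{-\delta n}\big).
\end{align*}
The second line holds because a ball of radius $pn$ has at most $2^{nh(p)}$ points. Let $\Sigma$ be the sum of $|\chi(c)|$ over $c\ne0$ with $\wt c\le2w_0$. Since $\one$ is not in the row space, Lemma~\ref{Lemma:Thin} shows that $\Sigma\to0$ in probability.

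The Fourier coefficients of $f_0^2$ have modulus at most 1 and vanish for $\wt c>2w_0$. Hence $\|ff_0\|_2^2\le1+\Sigma$. The mean of $ff_0$ is $1-\|f-f_0\|_2^2$, so
$$
\|ff_0-1\|_2^2\le\Sigma+2\|f-f_0\|_2^2.
$$
Finally, by the Cauchy--Schwarz inequality,
$$
\|f^2-1\|_1\le\|f-f_0\|_2+\|ff_0-1\|_2.
$$
By \eqref{Eq:High}, the right side tends to zero in probability. The left side is twice the total variation distance of $P_\Pi$ from uniform. It is bounded, so its mean tends to zero.
\end{proof}

\subsection{Packing}

\begin{lemma}\label{Lemma:Pack}
Suppose that $Q(p)=O(n^{0.94})$ and that $\cK$ is thin and does not contain $\one$. If $\imath(X|Y)\le n(h(p)-\epsilon)$ whp, then $X$ can be recovered whp from $(S,Y,\Pi)$.
\end{lemma}

\begin{proof}
After conditioning as before, we may assume that there is no side information and that $X$ takes at most $2^{n(h(p)-\epsilon)}$ values. Let $A$ be an independent uniform word of $\cK$, and put $B=A+\Pi X$. Let $(A',X')$ be a conditionally independent copy of $(A,X)$ given $(B,\Pi)$. Then $X'$ is a sample from the posterior of $X$ given $(S,\Pi)$. It suffices to show that $A'=A$ whp.

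{\sl Step 1: Distant competitors.} Put $\tau=1-2|A+A'|/n$. Let $i_1,\dots,i_n$ be an independent uniformly random ordering of $[1:n]$, and put $a_s=\Pi(i_s)$. The two orderings are independent of each other and of $(A,X)$. Each of them separately is independent of $(A,X,A',X')$. Let $R_t=(a_s,i_s,X_{i_s})_{s\le t}$ and $m=n-\lfloor\epsilon n\rfloor$. We have
$$
H(A'|A,R_m)\le H\big(A\,\big|\,(a_s,i_s,B_{a_s})_{s\le m}\big)=O(n^{0.94}).
$$
The inequality uses the symmetry between $A$ and $A'$. For the last bound, fix $(i_s)$ and replace $X_{i_s}$, $s>m$, by fresh uniform bits. The new source takes at most $2^{nh(p)}$ values, and its equivocation given the syndrome and $\Pi$ is the middle quantity. So \eqref{Eq:Equiv} applies.

By the chain rule, there is a $t\in[m,n-\epsilon n/2]$ such that, with $a=a_{t+1}$, $i=i_{t+1}$, and $x=(-1)^{X_i}$,
$$
I(A';a,i,x|A,R_t)=O(n^{-0.06}).
$$
Let $\mu_j$ be the mean of $(-1)^{X_j}$ given $(i_s,X_{i_s})_{s\le t}$, and let $\mu'_j$ be the same function evaluated at $X'$. Both are determined by $\Omega=(A,A',R_t)$. By Pinsker's inequality, at a cost $O(n^{-0.03})$ in total variation we may use the following law given $\Omega$: the indices $a,i$ are independent and uniform among the unused ones, and $x$ has mean $\mu_i$.

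Now $(-1)^{X'_i}=x(-1)^{A_a+A'_a}$. The average of the last factor over the unused $a$ differs from $\tau$ by $O(n^{-1/2})$ in mean, since those indices form a uniform random subset. Therefore
\begin{align}
E|\mu_i|=E|\mu_i'|&=E\big[(-1)^{X_i'}\sgn\mu'_i\big]\notag\\
&\le E\big[|\tau||\mu_i|\big]+O(n^{-0.03}).\label{Eq:Overlap}
\end{align}

Next, condition on any value of $\tau$. The ordering $(i_s)$ remains uniform and independent of $X$. So the entropy of $X_{i_{s+1}}$, given the ordering and the earlier bits, is non-increasing in $s$. At $s=t$ it is at most $n(h(p)-\epsilon)/(t+1)\le h(p)$. Since $h(q)\ge2\min\{q,1-q\}$, there is a guess $\hat x=\pm1$, determined by $(\Omega,i)$, with $E[x\hat x|\tau]\ge1-h(p)$. Hence
\begin{align*}
(1-h(p))E[1-|\tau|]&\le E[(1-|\tau|)x\hat x]\\
&\le E[(1-|\tau|)|\mu_i|]+O(n^{-0.03}).
\end{align*}
By \eqref{Eq:Overlap}, the right side is $O(n^{-0.03})$. Since $1-|\tau|=2\wt{A+A'}/n$, we conclude that $\wt{A+A'}\le w_0$ whp.

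{\sl Step 2: Close competitors.} For $c\in\cK\setminus\{0\}$, Bayes' rule gives
$$
P\{A+A'=c\}\le E\sum_x\min\{p_X(x),p_X(x+\Pi^{-1}c)\}.
$$
The right side equals $\int_0^1E|L_s\cap(L_s+\Pi^{-1}c)|\,ds$, where $L_s=\{x:p_X(x)>s\}$.

The small-set expansion theorem \cite[Ch.~9]{OD} states that a uniform point of a set of density $\mu$ stays in that set after adding $Z_q$ with probability at most $\mu^{q/(1-q)}$. By Fourier expansion, the same bound holds for Bernoulli$(1-q)$ noise. Each $L_s$ has density at most $2^{-n(1-h(p))}$. Comparing $\Pi^{-1}c$ with Bernoulli noise as before, and using $\int_0^1|L_s|\,ds=1$, we obtain
$$
P\{A+A'=c\}\le(n+1)\,2^{-(1-h(p))\wt c}.
$$
Lemma~\ref{Lemma:Thin} and the assumption $\one\notin\cK$ complete the proof.
\end{proof}

\subsection{Application to polar codes}

\begin{proof}[Proof of Theorem~\ref{Thm:Polar}]
By the chain rule, $\Delta(p)\le n2^{-n^\beta}$ for $\bH_{\cH\setminus\{1\}}$, and $Q(p)\le n2^{-n^\beta}$ for $\bH_{\cF\cup\{n\}}$. Both matrices have $nh(p)+o(n)$ rows. They are therefore good, and Theorem~\ref{Thm:Good} gives (D).

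The row space of the first matrix is spanned by the columns of $G_\ell$ with indices in $\cH\setminus\{1\}$. Since $G_\ell^{-1}=G_\ell$, the kernel of the second is spanned by the rows with indices outside $\cF\cup\{n\}$. By linear independence, neither space contains $\one$. Every row and every column of $G_\ell$ is the indicator of a subcube, so one of weight $w$ lies in the RM code of distance $w$. To prove thinness, it remains to show that the spanning vectors have weight $\Omega(n^\beta)$.

If column $i\in\cH$ has weight $w$, then $U_i$ is a sum of $w$ Bernoulli$(p)$ bits. Hence
$$
2^{-n^\beta}\ge1-H(U_i)\ge\tfrac12(1-2p)^{2w}.
$$
If row $i\notin\cF$ has weight $w$, then $(U_j)_{j\ne i}$ determines $Z_p$ only up to adding that row. The best guess errs with probability at least $p^w$, so
$$
2^{-n^\beta}\ge H(U_i|(U_j)_{j\ne i})\ge p^w.
$$
In both cases $w=\Omega(n^\beta)$. Lemmas~\ref{Lemma:Cover} and~\ref{Lemma:Pack} now apply.
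\end{proof}

Properties (D) and (P) also hold for interleaved RM codes of limiting rate $1-h(p)$, with the single check $x_n=0$ added. These codes have distance $d=n^{1/2-o(1)}$ and vanishing block error on BSC$(p')$ for every $p'<p$ \cite{AS}. By the sharp threshold theorem of \cite{TZ}, that error is then $e^{-\Omega(d)}$. Fano's inequality gives $Q(p')=O(1)$, and Lemma~\ref{Lemma:Pack} applies with $p'$ close to $p$. By Lemma~\ref{Lemma:Multi}(b), random cosets of independently interleaved codes of this kind achieve the whole uniform-input region of a binary-input memoryless multiple-access channel. This supports the remedy mentioned in \cite{QMAC}.

Two examples show how binning proofs carry over. Let $(X,Y,W)$ have any joint law, and fix $0<a<b<1$. We apply two polar matrices to $X$, with independent interleavers.

First, let $X$ be a channel input, $Y$ the receiver's output, and $W$ an eavesdropper's output. Suppose that $\imath(X|Y)\le n(a-\epsilon)$ and $\imath(X|W)\ge n(b+\epsilon)$ whp. Let $S_1$ be a covering index of rate $b-a$ and $S_2$ a packing index of rate $a$. By (P), the receiver recovers $X$ from $(S_2,Y)$. By Lemma~\ref{Lemma:Multi}(a), $S_1$ is asymptotically uniform and independent of $(S_2,W)$. We can therefore make $S_2$ public, use $S_1$ as the message, and draw $X$ from its conditional law given both. The error probability and the leakage in total variation tend to zero.

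Second, let $W$ be a source, $X$ its description, and $Y$ the decoder's side information, with $X-W-Y$ a Markov chain. Suppose that $\imath(X|W)\ge n(a+\epsilon)$ and $\imath(X|Y)\le n(b-\epsilon)$ whp. By (C), a covering index $S_2$ of rate $a$ can be chosen uniformly in advance. The encoder draws $X$ given $(W,S_2)$ and sends a packing index $S_1$ of rate $b-a$. By Lemma~\ref{Lemma:Multi}(b), the decoder recovers $X$. The joint law of $(X,Y,W)$ is reproduced up to $o(1)$.

For i.i.d.\ triples, these schemes give the wiretap rate $I(X;Y)-I(X;W)$ and the Wyner--Ziv rate $I(X;W)-I(X;Y)$, computed per letter. In general, the polar matrices depend on the problem only through the numbers $a$ and $b$.

\section{Summary}\label{Sect:Summary}

After random interleaving, Bernoulli noise is asymptotically the hardest source of a given min-entropy for any parity-check matrix. Every linear code that achieves the BSC capacity therefore reproduces the information densities of random binning. For polar codes, this leads to covering and packing lemmas with vanishing error for arbitrary sources, which is the kind of tool sought in \cite{Packing}.

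Several questions remain. Our error terms decay very slowly, and we have not optimized them. A proof that needs (C) and (P) for the same index must still use Corollary~\ref{Cor:Perturb}, since Theorem~\ref{Thm:Polar} uses two frozen sets. We have not proved (C) for unmodified RM codes. Finally, although the polar bin indices can be computed in $O(n\log n)$ operations, we give no efficient method for decoding or for sampling from a bin.

\begin{thebibliography}{99}

\bibitem{EGK} A. El Gamal and Y.-H. Kim, {\sl Network Information Theory.} Cambridge University Press, 2011.

\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' {\em IEEE Trans. Inform. Theory}, vol.~60, 2014.

\bibitem{Packing} E. Ar{\i}kan, ``A packing lemma for polar codes,'' arXiv:1504.05793, 2015.

\bibitem{KU} S. B. Korada and R. Urbanke, ``Polar codes are optimal for lossy source coding,'' {\em IEEE Trans. Inform. Theory}, vol.~56, 2010.

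\bibitem{CBK} R. A. Chou, M. Bloch, and J. Kliewer, ``Empirical and strong coordination via soft covering with polar codes,'' arXiv:1608.08474, 2016.

\bibitem{CB} R. A. Chou and M. R. Bloch, ``Polar coding for the broadcast channel with confidential messages: A random binning analogy,'' arXiv:1411.0281, 2014.

\bibitem{ST} E. \c{S}a\c{s}o\u{g}lu and I. Tal, ``Polar coding for processes with memory,'' {\em IEEE Trans. Inform. Theory}, vol.~65, 2019.

\bibitem{Lego} N. Ghaddar, S. Ganguly, L. Wang, and Y.-H. Kim, ``A Lego-brick approach to coding for network communication,'' arXiv:2211.07208, 2022.

\bibitem{Sasoglu} E. \c{S}a\c{s}o\u{g}lu, ``Polar coding theorems for discrete systems,'' Ph.D. thesis, EPFL, 2011.

\bibitem{FSC} H. D. Pfister, N. Kashyap, J.-F. Chamberland, and G. Reeves, ``Reed--Muller codes achieve the symmetric capacity on finite-state channels,'' arXiv:2604.15295, 2026.

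\bibitem{QMAC} D. Abdelhadi, C. Sandon, E. Abbe, and R. Urbanke, ``Reed--Muller codes for quantum Pauli and multiple access channels,'' arXiv:2506.08651, 2025.

\bibitem{Cher} M. Cheraghchi, ``Capacity achieving codes from randomness condensers,'' arXiv:0901.1866, 2009.

\bibitem{ILL} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in {\em Proc. ACM STOC}, 1989.

\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' {\em IEEE Trans. Inform. Theory}, vol.~19, 1973.

\bibitem{SW} S. Shamai and A. D. Wyner, ``A binary analog to the entropy-power inequality,'' {\em IEEE Trans. Inform. Theory}, vol.~36, 1990.

\bibitem{BM} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' {\em Probab. Theory Related Fields}, vol.~174, 2019.

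\bibitem{Reeves} G. Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' arXiv:1710.04580, 2017.

\bibitem{Mourrat} J.-C. Mourrat, ``Nonconvex interactions in mean-field spin glass models,'' {\em Probab. Math. Phys.}, vol.~2, 2021.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in {\em Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem{Source} E. Ar{\i}kan, ``Source polarization,'' in {\em Proc. IEEE Int. Symp. Inform. Theory}, 2010.

\bibitem{Honda} J. Honda and H. Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' {\em IEEE Trans. Inform. Theory}, vol.~59, 2013.

\bibitem{BitBlock} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, and R. Urbanke, ``Comparing the bit-MAP and block-MAP decoding thresholds of Reed--Muller codes on BMS channels,'' in {\em Proc. IEEE Int. Symp. Inform. Theory}, 2016.

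\bibitem{KLP} T. Kaufman, S. Lovett, and E. Porat, ``Weight distribution and list-decoding size of Reed--Muller codes,'' {\em IEEE Trans. Inform. Theory}, vol.~58, 2012.

\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' {\em European Trans. Telecommun.}, vol.~19, 2008.

\bibitem{OD} R. O'Donnell, {\sl Analysis of Boolean Functions.} Cambridge University Press, 2014.

\bibitem{AS} E. Abbe and C. Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' in {\em Proc. IEEE FOCS}, 2023.

\bibitem{TZ} J.-P. Tillich and G. Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' {\em Combin. Probab. Comput.}, vol.~9, 2000.

\end{thebibliography}
\end{document}
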